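\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand\better{\!\succ\!}
\newcommand\remark{\medskip\noindent\textit{Remark}.\hskip.5em}

\begin{document}

\begin{center}
\hrule\vskip7mm
\textbf{MINIMAX IS THE ONLY NEUTRAL, MONOTONIC AND DECISIVE\\
CONDORCET RULE OF MAX--MIN TYPE}
\par\medskip Claude. Autonomous unpublished manuscript
\vskip5mm\hrule
\end{center}

\begin{abstract}
Camps, Mora and Saumell obtain social choice rules by revising pairwise
majorities, by means of max and min, under a set of logical constraints.
We study the limits of this approach when the constraints postulate exactly
one right choice and the only input is the matrix of paired comparisons.
Arbitrary auxiliary propositions are allowed.
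For complete votes on any fixed number $n\ge3$ of options, minimax is the
only such rule that is neutral, monotonic, generically decisive and in
compliance with the Condorcet principle.
If $n\ge4$ and that principle is replaced by the exclusion of Condorcet
losers, then there is a $k\le(n+1)/2$ such that the winner is the option
with the highest $k$-th best pairwise result, whenever the vote is generic
and its majority tournament is not regular.
Finally, we prove the conjectured inclusion, for complete votes, of
Schulze's winners among those of the refined comprehensive prominence
method. On generic complete votes this method finds the Schulze winner
within $n-2$ rounds, and no adaptive sequence of max--min rules has a better
worst case.

\bigskip\noindent
\textbf{Classification MSC2020:} \textit{91B14, 91B12, 03B42, 05C20.}
\end{abstract}

\section{Introduction}

This article is about the limits of a way of constructing social choice
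rules that is due to Camps, Mora and Saumell \cite{dp,cms}. They describe a
notion of `right choice' by a set of logical constraints, which they call a
doctrine. The pairwise majorities are treated as degrees of belief and are
revised, using only maxima and minima, until they agree with the doctrine.

\paragraph{1.1}
Two of the doctrines of \cite{cms} contain a proposition `$x$ is the right
choice' for each option $x$ and require exactly one of these to be true.
One of them is \emph{supremacy}. When it is fed with the paired comparisons
alone, it gives the minimax rule, which chooses the option whose worst
pairwise result is the least bad. The other is \emph{comprehensive
prominence}, whose winners always lie in the minimal majority-dominant set.

Each of them has a defect. To see it, let us add a fourth option to the
opening example of \cite{cms}:
\begin{equation}\label{eq:example}
\begin{aligned}
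&3: a\better b\better c\better d,\qquad &&3: b\better c\better a\better d,\qquad
&&2: c\better a\better b\better d,\\
&3: d\better a\better b\better c, &&2: d\better b\better c\better a,
&&2: d\better c\better a\better b.
\end{aligned}
\end{equation}
The Llull matrix, which counts the voters who prefer the option of the row
to that of the column, is
\[
\begin{array}{|c|c|c|c|}\hline
a&\mathbf{10}&6&\mathbf{8}\\\hline
5&b&\mathbf{11}&\mathbf{8}\\\hline
\mathbf{9}&4&c&\mathbf{8}\\\hline
7&7&7&d\\\hline
\end{array}\;.
\]
Minimax chooses $d$, which loses to every other option.

Comprehensive prominence amounts here to rating each option by the largest
number $\theta$ such that it reaches all the others along entries of size at
least $\theta$ (see \S6.1). The rates of $a,b,c,d$ are $8,8,8,7$. So $a,b,c$
are tied, and they stay tied under any small change of the matrix.
Suppose now that the two voters $d\better b\better c\better a$ move $b$ to
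the top. The rates become $10,9,9,7$, and $b$ ceases to be a winner by
gaining support.

Since doctrines can be written in endless variety, one might hope that some
other one is free of these defects.

\paragraph{1.2}
We will show that this is not so. Our results concern \emph{max--min rules},
those whose winners minimize a score built from the entries of the Llull
matrix by means of max and min. This class contains the rule of every
doctrine that postulates exactly one right choice and starts from the Llull
matrix alone, whatever auxiliary propositions it uses. The number $n$ of
options is fixed and the votes are complete. We call a rule \emph{decisive}
if it has a single winner whenever the matrix is generic, that is, has
pairwise different entries. The main results are the following.

\begin{itemize}
\item For $n\ge3$, minimax is the only neutral, monotonic and decisive
max--min rule that complies with the Condorcet principle
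(Theorem~\ref{st:main}). So for $n\ge4$ every such rule sometimes elects a
Condorcet loser.
\item For $n\ge4$, a neutral, monotonic and decisive max--min rule that never
elects a Condorcet loser judges the options by their $k$-th best pairwise
result, for some fixed $k\le(n+1)/2$. This holds for all generic matrices
whose majority tournament is not regular (Theorem~\ref{st:loser}). Minimax
corresponds instead to $k=n-1$.
\item For $n\ge4$, a neutral and monotonic max--min rule that chooses within
the minimal majority-dominant set never resolves a cycle of three options
that beat all the others, whatever the sizes of the majorities
(Theorem~\ref{st:smith}).
\end{itemize}

The remedy for ties that is proposed in \cite[\S6.4.4]{cms} is to apply
comprehensive prominence repeatedly to the tied options. Experiments
suggested that for complete votes this never discards a winner of Schulze's
method of paths, but the proof was left open \cite[\S6.4.5]{cms}. We give
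one in \S6. We show also that on generic matrices this procedure isolates the
Schulze winner within $n-2$ rounds, and that every adaptive sequence of
max--min rules needs that many rounds in the worst case
(Theorem~\ref{st:rounds}).

\paragraph{1.3}
For three options, minimax and its refinements have been characterized by
Holliday and Pacuit \cite{hp} and by Brandt, Dong and Peters \cite{bdp}.
These authors put no restriction on the form of the rule, and they use axioms
about adding voters. Theorem~\ref{st:main} restricts the form of the rule,
but it holds for every number of options and uses no such axioms.

Several of our tools are known. Max--min expressions are usually called
lattice polynomials, and their analysis by thresholds is standard (see
\cite{marichal}). Majority graphs at varying thresholds are used for instance
in \cite{heitzig,bg}. The sets $N$ and $P$ of \S3 are analogous to the
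necessary and possible winners of \cite{kl}, and the covering relation is
that of \cite{miller}. The inclusion proved in \S6.1 rests on the same idea
as the elimination algorithms for Schulze's winners of Sornat, Vassilevska
Williams and Xu \cite{svx} and of Fujishige, Goto and Nakada \cite{fgn}.
The lower bound of \S6.2 is a block sensitivity argument in the manner of
\cite{nisan}.

\section{General framework}

\paragraph{2.1}
Let $A$ be a set of $n\ge3$ options. We write $v_{xy}$ for the fraction of
voters who prefer $x$ to $y$. Except in \S4.3, the Llull matrix $v=(v_{xy})$
is assumed to be \textbf{complete}, which means that $v_{xy}+v_{yx}=1$. We
say that $x$ \textbf{beats} $y$ if $v_{xy}>\frac12$. An option that beats all
the others is a \textbf{Condorcet winner}, and one that is beaten by all the
others is a \textbf{Condorcet loser}. A non-empty set is
\textbf{majority-dominant} if each of its members beats each non-member.
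The matrix is \textbf{generic} if its $n(n-1)$ entries are pairwise different.

A \textbf{max--min function} is a function of $v$ obtained from the entries
$v_{xy}$ and the constant $0$ by finitely many applications of max and min.
Such a function is continuous, its value is always $0$ or an entry of $v$,
and it satisfies
\begin{equation}\label{eq:commute}
f(\varphi\circ v)=\varphi(f(v))
\end{equation}
for any non-decreasing $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$.
A \textbf{max--min rule} is given by a max--min function $f_x$ for each
$x\in A$. Its set of winners is
\[
W(v)=\{\,x\in A \mid f_x(v)\le f_y(v)\text{ for all }y\in A\,\}.
\]
The \textbf{minimax} rule is the one where $f_x$ is
$\tau_x=\max_{y\ne x}v_{yx}$.

\paragraph{2.2}
Let us recall the procedure of \cite[\S2]{cms}. One has a finite set $\Pi$ of
literals, closed under negation $p\mapsto\overline p$. A doctrine
$\mathcal D$ is a set of clauses, that is, of subsets of $\Pi$ read as
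disjunctions. Of the requirements made in \cite{cms} we need only two: every
clause has at least two literals, and all the clauses $\{p,\overline p\}$ are
present. A valuation $u:\Pi\to[0,1]$ is revised by iterating the map
$u\mapsto u'$ given by
\begin{equation}\label{eq:step}
u'(p)=\max_{C\in\mathcal D,\;C\ni p}\;\min_{q\in C\setminus\{p\}}u(\overline q),
\end{equation}
until it reaches a fixed point $u^*$. A literal $p$ is rejected if
$u^*(p)<u^*(\overline p)$.

We speak of a \textbf{choice doctrine} in the following situation. The set
$\Pi$ contains the preferences $p_{xy}=\overline{p}_{yx}$, a proposition
$t_x$ for each option $x$, and possibly other propositions. The doctrine
contains the existence clause $\bigvee_x t_x$, the uniqueness clauses
$\overline t_x\lor\overline t_y$ for $x\ne y$, and possibly other clauses.
The initial valuation gives the value $v_{xy}$ to $p_{xy}$ and the value $0$
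to every other literal. The winners are the options $x$ for which $t_x$ is
not rejected. The rules of \cite[\S5.1, \S6.4.1]{cms} are of this kind.

\begin{proposition}\label{st:doctrine}
The rule of any choice doctrine is a max--min rule, with
$f_x(v)=u^*(\overline t_x)$.
\end{proposition}

\begin{proof}
The iterates of \eqref{eq:step} are non-decreasing and take their values
among the initial ones. So they are stationary after $|\Pi|^2$ steps,
whatever $v$ is, and $f_x$ is a max--min function. The rest is as in
\cite[Prop.~6.6]{cms}. Since $u^*$ is a fixed point, the uniqueness clauses
give $u^*(t_x)\le f_y$ for $y\ne x$, and the existence clause gives
$u^*(t_x)\ge\min_{y\ne x}f_y$. Hence $u^*(t_x)=\min_{y\ne x}f_y$, and $t_x$
escapes rejection exactly when $x$ minimizes $f_x$.
\end{proof}

\paragraph{2.3}
To \textbf{raise} $x$ is to increase some of the entries $v_{xy}$, decreasing
the entries $v_{yx}$ accordingly and changing nothing else. We will consider
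the following conditions on a rule.

\begin{itemize}
\item[] \textit{Neutrality.} $W(\pi v)=\pi W(v)$ for every permutation $\pi$
of $A$, where $\pi v$ is the relabelled matrix.
\item[] \textit{Monotonicity.} If $x$ is a winner, alone or tied, it is still
a winner after being raised.
\item[] \textit{Decisiveness.} Every generic matrix has a single winner.
\item[] \textit{Condorcet principle.} If there is a Condorcet winner, it is
the only winner.
\item[] \textit{Condorcet loser criterion.} A Condorcet loser is never a
winner.
\item[] \textit{Smith criterion.} The winners belong to every
majority-dominant set.
\end{itemize}

\noindent
This form of monotonicity is the one proved for the goodness method in
\cite[Cor.~7.2]{cms}. The Smith criterion implies the two conditions that
precede it.

\remark
We state these conditions for all complete matrices. For a neutral max--min
rule it makes no difference to require them only for weighted profiles of
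rankings. Indeed, each $f_x$ either vanishes identically or can be written
without the constant $0$. By neutrality, everybody wins when all entries are
$\frac12$, so the same alternative holds for all $x$. Therefore $W$ does not
change when all the margins $v_{xy}-v_{yx}$ are multiplied by a small
positive factor. Now start from the uniform distribution on rankings and
argue as in \cite{mcgarvey}. Moving weight from a ranking with $y$
immediately above $x$ to the ranking with these two exchanged increases
$v_{xy}$ and affects no other pair. In this way one realizes any matrix with
small enough margins, and any raising from one such matrix to another.

\paragraph{2.4}
For a neutral rule we will assume that the scores themselves are symmetric:
$f_{\pi x}(\pi v)=f_x(v)$. This is no loss of generality. By neutrality, the
minimizers of $x\mapsto f_{\pi x}(\pi v)$ are the members of $W(v)$, for every
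$\pi$. So they are also the minimizers of
$x\mapsto\max_\pi f_{\pi x}(\pi v)$, which is a symmetric system of max--min
functions.

\section{Graphs and certificates}

\paragraph{3.1}
By a \textbf{graph} we mean a set of arcs $xy$ on $A$ that has no loops and
never contains both $xy$ and $yx$. The arc $xy$ has \textbf{tail} $x$. A
\textbf{source} is an option that no arc enters. A \textbf{tournament} is a
graph with an arc between every two options. We identify a graph $H$ with the
complete matrix whose entries are $1$ on the arcs of $H$, $0$ on their
opposites, and $\frac12$ elsewhere. Thus $f_x(H)\in\{0,\frac12,1\}$. We put
\[
N(H)=\{x\mid f_x(H)=0\},\qquad P(H)=\{x\mid f_x(H)\le\tfrac12\}.
\]
For a neutral rule, \S2.4 ensures that $N$ and $P$ commute with permutations
of~$A$.

The \textbf{levels} of a matrix $v$ are the graphs $H_t=\{xy\mid v_{xy}>t\}$
for $\frac12\le t<1$. The largest one, $H_{1/2}$, is the \textbf{majority
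graph}. Given any ordering of the arcs of a tournament, there is a generic
matrix whose levels are the initial segments of that ordering, the empty one
included.

\begin{lemma}\label{st:levels}
Every max--min rule has the following properties.

\textup{(a)} If $H\subseteq K$, then
$N(H)\subseteq N(K)\subseteq P(K)\subseteq P(H)$. For a tournament $T$ one has
$N(T)=P(T)$.

\textup{(b)} $W(v)$ is the smallest non-empty set among $A$ and the sets
$N(H_t)$, $P(H_t)$ of the levels of $v$. In particular, $W(H)$ is the first
non-empty set in the list $N(H),P(H),A$.
\end{lemma}

\begin{proof}
Let $\varphi$ take the values $0,\frac12,1$ on $[0,1-t)$, $[1-t,t]$, $(t,1]$
respectively. Then $\varphi\circ v=H_t$, and \eqref{eq:commute} gives
\[
N(H_t)=\{x\mid f_x(v)<1-t\},\qquad P(H_t)=\{x\mid f_x(v)\le t\}.
\]
These sets, together with $A$, include every non-empty sublevel set of
$x\mapsto f_x(v)$. This proves (b). For (a), apply the same formulas to
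$v=\frac12(H+K)$, which has $H_{3/4}=H$ and $H_{1/2}=K$. Finally, a tournament
has no entry equal to $\frac12$.
\end{proof}

\paragraph{3.2}
Monotonicity and decisiveness restrict the way in which a single arc can make
one of these sets empty.

\begin{lemma}\label{st:arc}
Let a max--min rule be monotonic, and let the graph $K$ be obtained from $H$
by adding the arc $xy$.

\textup{(a)} If $N(H)=\emptyset\ne N(K)$ and $x\in P(H)$, then $x\in N(K)$.

\noindent If the rule is also decisive, then:

\textup{(b)} If $N(H)=\emptyset\ne N(K)$, then $N(K)$ has a single element.

\textup{(c)} If $P(H)\ne\emptyset=P(K)$, then $P(H)=\{y\}$.
\end{lemma}

\begin{proof}
In (a) we have $W(H)=P(H)$ and $W(K)=N(K)$, and passing from $H$ to $K$
raises~$x$. For the other parts, take a generic $v$ that has $H$ and $K$ as
consecutive levels. By Lemma~\ref{st:levels}, $W(v)$ is $N(K)$ in case (b) and
$P(H)$ in case (c). So these sets have a single element. In case (c) we have
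also $y\in A=W(K)$. Passing from $K$ to $H$ raises $y$, whence
$y\in W(H)=P(H)$.
\end{proof}

\emph{In the rest of this section the rule is a neutral, monotonic and
decisive max--min rule.} For the graph without arcs we then have
$N(\emptyset)=\emptyset$. Otherwise symmetry would give $N(\emptyset)=A$, and
all options would win for every matrix with entries in $(0,1)$.

A \textbf{certificate} is a graph $H$ that is minimal under inclusion among
those with $N(H)\ne\emptyset$. It has at least one arc, so
Lemma~\ref{st:arc}(b) gives $N(H)=\{w\}$ for some $w$. We say that $H$ is a
certificate \textbf{of} $w$.

\begin{lemma}\label{st:tail}
Let $H$ be a certificate of $w$, and let $z\ne w$ be the tail of an arc of
$H$. Then $z\notin N(K)$ for every graph $K\supseteq H$.
\end{lemma}

\begin{proof}
Let $H'$ be the result of deleting that arc, so that $N(H')=\emptyset$. If
$z\in N(K)$, then $z\in P(H')$ by Lemma~\ref{st:levels}(a). By
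Lemma~\ref{st:arc}(a) this gives $z\in N(H)=\{w\}$, which is false.
\end{proof}

\begin{lemma}\label{st:reverse}
Let $T$ be a tournament, and let $T'$ be obtained from it by replacing an arc
$xy$ with $yx$.

\textup{(a)} If $N(T)=\emptyset$, then $N(T')\subseteq\{y\}$.

\textup{(b)} If $y\in N(T)$, then $y\in N(T')$.
\end{lemma}

\begin{proof}
(a) Put $H=T\setminus\{xy\}$. Since $P(T)=N(T)=\emptyset$,
Lemma~\ref{st:arc}(c) gives $P(H)\subseteq\{y\}$. On the other hand,
$N(T')\subseteq P(H)$.

(b) If $N(T')$ were empty, part (a) applied to $T'$ would give
$N(T)\subseteq\{x\}$. So it is not empty, and $N(T')=W(T')$. This set contains
$y$ by monotonicity.
\end{proof}

\paragraph{3.3}
In a tournament, $a$ \textbf{covers} $d$ if $a$ beats $d$ and also beats every
option that $d$ beats. The next lemma transfers certificates along this
relation. The idea is to raise $d$ until it becomes a twin of $a$, and then to
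exchange their names.

\begin{lemma}\label{st:cover}
If a tournament $T$ contains a certificate of $d$, and $a$ covers $d$ in $T$,
then $T$ contains a certificate of $a$.
\end{lemma}

\begin{proof}
Let $T_1$ be obtained from $T$ by reversing those arcs $zd$ for which $a$
beats $z$. In $T_1$ the options $a$ and $d$ beat the same third options. Let
$T_2$ be obtained from $T_1$ by reversing $ad$. The transposition $\pi$ of $a$
and $d$ carries $T_2$ to $T_1$. Since $d\in N(T)$, Lemma~\ref{st:reverse}(b)
gives $d\in N(T_1)$.

Take a generic $v$ with majority graph $T$ that has the given certificate as a
level. Then $W(v)=\{d\}$. By raising $d$ we can pass to a generic
$\widetilde v$ with majority graph $T_2$. Monotonicity and decisiveness give
$W(\widetilde v)=\{d\}$. So $\pi\widetilde v$ has majority graph $T_1$ and
$W(\pi\widetilde v)=\{a\}$.

Since $N(T_1)\ne\emptyset$, Lemma~\ref{st:levels}(b) shows that $N(K)=\{a\}$
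for some level $K\subseteq T_1$ of $\pi\widetilde v$. This level contains a
certificate $H$, which must be a certificate of $a$. Since $d\in N(T_1)$,
Lemma~\ref{st:tail} shows that no arc of $H$ has tail $d$. All arcs of
$T_1\setminus T$ have tail $d$, so $H\subseteq T$.
\end{proof}

\section{The Condorcet principle}

In this section we prove the following result.

\begin{theorem}\label{st:main}
Let $n\ge3$. A max--min rule is neutral, monotonic, decisive and in compliance
with the Condorcet principle if and only if it coincides with minimax on all
complete matrices.
\end{theorem}

Minimax is clearly neutral and complies with the Condorcet principle. It is
monotonic because raising $x$ cannot increase $\tau_x$ nor decrease any other
$\tau_y$. It is decisive because the numbers $\tau_x$ come from different
columns. In \S4.1--4.2 we consider an arbitrary max--min rule with the four
properties.

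\paragraph{4.1 Tournaments.}
If $x$ is the source of a tournament $T$, the Condorcet principle gives
$W(T)=\{x\}$, and therefore $N(T)=P(T)=\{x\}$. Any graph where $x$ is a source
is contained in such a tournament. So the Condorcet principle by itself implies
\begin{equation}\label{eq:source}
N(H)\subseteq\{x\}\subseteq P(H),\qquad\text{whenever $x$ is a source of $H$.}
\end{equation}

\begin{lemma}\label{st:empty}
If a tournament $T$ has no source, then $N(T)=\emptyset$.
\end{lemma}

\begin{proof}
Let us call $(T;x,z,y)$ a \emph{configuration} if $T$ is a tournament that
contains the cycle $xz,zy,yx$ and $y$ is the only option that beats $x$.
Put $D=A\setminus\{x,z,y\}$. The \emph{type} of the configuration is the pair
$(\alpha,\beta)$, where $\alpha$ and $\beta$ count the members of $D$ that beat
$z$ and $y$ respectively. We first prove that $N(T)=\emptyset$ for all
configurations, by induction on the type in the lexicographic order.

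\smallskip
\emph{Type $(0,0)$.} Here $x$ covers every member of $D$. Suppose that
$N(T)\ne\emptyset$. Then $T$ contains a certificate, and by
Lemma~\ref{st:cover} it contains a certificate of a member of the cycle.
Rotating the cycle while fixing $D$ is an automorphism of $T$. So $T$ contains
a certificate of each of $x,z,y$. In particular $z\in N(T)$.
Let $H\subseteq T$ be a certificate of $x$. By Lemma~\ref{st:tail},
$zy\notin H$. But $zy$ is the only arc of $T$ that enters $y$. So $y$ is a
source of $H$, and \eqref{eq:source} contradicts $N(H)=\{x\}$.

\smallskip
\emph{Type $(\alpha,\beta)\ne(0,0)$.} If $\alpha>0$, choose an arc $dz\in T$
with $d\in D$. If $\alpha=0$, choose an arc $dy\in T$ with $d\in D$. Reversing
the chosen arc gives a configuration of smaller type, where $N$ is empty.
Reversing it back, Lemma~\ref{st:reverse}(a) gives $N(T)\subseteq\{d\}$. In
particular:
\begin{equation}\label{eq:avoid}
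\text{in every configuration of type $(\alpha,\beta)$, the set $N$ avoids the
cycle.}
\end{equation}

Suppose that $d\in N(T)$. Let $\widetilde T$ be obtained from $T$ by reversing
all the arcs that enter $d$, except $xd$. By Lemma~\ref{st:reverse}(b),
$d\in N(\widetilde T)$. Moreover, $(\widetilde T;x,d,y)$ is a configuration,
and its type has the form $(0,\widetilde\beta)$. If $\alpha>0$, this type is
smaller than $(\alpha,\beta)$, and we contradict the induction hypothesis. If
$\alpha=0$, then $d$ beats $y$ already in $T$. So $y$ is beaten by the same
options in both tournaments, and $\widetilde\beta=\beta$. Since $d$ lies on the
new cycle, this contradicts \eqref{eq:avoid}. Hence $N(T)=\emptyset$, and the
induction is complete.

\smallskip
Now let $T$ be any tournament without a source, and suppose that $x\in N(T)$.
Choose arcs $yx$ and $zy$ in $T$. Reverse all the arcs that enter $x$, except
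$yx$. The result is a configuration where, by Lemma~\ref{st:reverse}(b), the
set $N$ still contains $x$. We have just seen that this is impossible.
\end{proof}

\paragraph{4.2 Arbitrary graphs and matrices.}
We can now compute $N$ and $P$ whenever the Condorcet principle does not
decide the winner.

\begin{lemma}\label{st:sources}
If a graph $H$ has no Condorcet winner, then $N(H)=\emptyset$ and $P(H)$ is the
set of its sources.
\end{lemma}

\begin{proof}
For any $x$, the graph $H$ is contained in a tournament $T$ where $x$ is not a
source. By \eqref{eq:source} and Lemma~\ref{st:empty}, $x\notin N(T)$. Hence
$N(H)=\emptyset$. The sources of $H$ belong to $P(H)$ by \eqref{eq:source}. To
see that nothing else does, we distinguish three cases.

\smallskip
\emph{No source.} Suppose that $P(H)\ne\emptyset$. If $x$ and $y$ are not
joined in $H$, then at least one of the arcs $xy$, $yx$ can be added without
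making $P$ empty. Otherwise Lemma~\ref{st:arc}(c) would give both $P(H)=\{y\}$
and $P(H)=\{x\}$. By repeating this we arrive at a tournament $T$ without a
source and with $N(T)=P(T)\ne\emptyset$. This contradicts Lemma~\ref{st:empty}.

\smallskip
\emph{Exactly one source $s$.} Since $s$ is not a Condorcet winner, some
option $x$ is not joined to it. Adding $xs$ leaves no source, so it makes $P$
empty. By Lemma~\ref{st:arc}(c), $P(H)=\{s\}$. Together with the Condorcet
principle, this shows that in \emph{every} graph with exactly one source, that
source is the only winner.

\smallskip
\emph{Several sources.} Suppose that $x\in P(H)=W(H)$ and that $H$ contains an
arc $yx$. Delete all the other arcs that enter $x$. Then add arcs from $x$ to
all the sources but one, sparing $y$ if it is a source. These changes raise
$x$, so $x$ is still a winner. However, the new graph has exactly one source,
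which is not $x$. This contradicts the preceding case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{st:main}]
If $v$ has a Condorcet winner, both the given rule and minimax choose it.
Otherwise $\tau_x\ge\frac12$ for all $x$, and no level of $v$ has a Condorcet
winner. Lemma~\ref{st:sources} gives $N(H_t)=\emptyset$ and
$P(H_t)=\{x\mid\tau_x\le t\}$ for $\frac12\le t<1$. By
Lemma~\ref{st:levels}(b), $W(v)$ is the set of minimizers of $\tau_x$.
\end{proof}

\begin{corollary}\label{st:impossible}
For $n\ge4$, no max--min rule, and hence no choice doctrine, is neutral,
monotonic and decisive and satisfies both the Condorcet principle and the
Condorcet loser criterion.
\end{corollary}

\begin{proof}
Arrange $n-1$ options in a cycle with entries $\frac12+2\varepsilon$, and let
each of them beat the remaining option $d$ with entry $\frac12+\varepsilon$.
Let all other entries be $\frac12$. Minimax chooses the Condorcet loser $d$.
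\end{proof}

\paragraph{4.3 Incomplete votes.}
Here we allow $v_{xy}+v_{yx}<1$. The Condorcet principle then has a stronger
\emph{margin version}: $x$ must be the only winner whenever $v_{xy}>v_{yx}$
for all $y\ne x$. For comprehensive prominence, only the majority version is
proved in \cite[Cor.~6.8]{cms}. No choice doctrine can improve on this.

\begin{proposition}\label{st:margin}
For $n\ge3$, no max--min rule satisfies the margin version of the Condorcet
principle on all Llull matrices.
\end{proposition}

\begin{proof}
Suppose that one does. Take a matrix $\widehat v$ with
$0<\widehat v_{xy}=\widehat v_{yx}<\frac12$, the values for different pairs
being different. Any option can be made the only winner by an arbitrarily
small perturbation. By continuity, all $f_x(\widehat v)$ have the same value.
This value is not $0$, since then every $f_x$ would vanish identically. So it
is $\widehat v_{ab}$ for a unique pair $\{a,b\}$.

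Let us apply \eqref{eq:commute} with a $\varphi$ that is the identity near
$\widehat v_{ab}$ and is constant near each of the other values of
$\widehat v$. It shows that near $\widehat v$ the scores depend only on
$v_{ab}$ and $v_{ba}$. Fix these two entries with $v_{ab}>v_{ba}$. The others
can be perturbed so that the principle requires $a$ to be the only winner.
They can also be perturbed so that it requires the same of a third option.
This is a contradiction.
\end{proof}

\section{Condorcet losers}

\paragraph{5.1 Giving up the Condorcet principle.}
For $1\le k\le n-1$, let $\sigma^k_x$ be the $k$-th largest of the entries
$v_{xy}$ with $y\ne x$. Let $W_k$ be the rule that chooses the maximizers of
$\sigma^k_x$. Equivalently, it minimizes the $k$-th smallest of the entries
$v_{yx}$, so it is a max--min rule. The rule $W_{n-1}$ is minimax, and every
$W_k$ is neutral, monotonic and decisive for the same reasons as minimax.

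A tournament is \textbf{regular} if every option beats exactly $(n-1)/2$
others, which requires $n$ to be odd. In any other tournament, some option
beats at least $\lfloor(n+1)/2\rfloor$ others.

\begin{theorem}\label{st:loser}
Let $n\ge4$. The rules $W_k$ with $k\le(n+1)/2$ satisfy the Condorcet loser
criterion. Conversely, let $W$ be a neutral, monotonic and decisive max--min
rule that satisfies this criterion. Then there is a $k\le(n+1)/2$ such that
$W(v)=W_k(v)$ for every generic $v$ whose majority tournament is not regular.
For even $n$ this covers all generic matrices.
\end{theorem}

\begin{proof}
Let $d$ be a Condorcet loser, so that $\sigma^k_d<\frac12$. Any tournament that
contains the majority graph is non-regular. So for $k\le(n+1)/2$ some option
$x$ has $\sigma^k_x\ge\frac12$, and $d$ does not win. The converse will be
proved in three steps. By a \emph{$k$-star} we mean a graph formed by $k$ arcs
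with a common tail, its centre.

\smallskip
\emph{Step 1: some star is a certificate.} Let $D=\{d\}$ if $n$ is even and
$D=\{d,d'\}$ if $n$ is odd. The set $R=A\setminus D$ has an odd number $m\ge3$
of elements, which we label by the integers modulo $m$. Let $M$ consist of the
arcs from each $i\in R$ to $i+1,\dots,i+(m-1)/2$, together with all the arcs
from $R$ to $D$. Let $T=M$ for even $n$, and $T=M\cup\{d'd\}$ for odd $n$.

In the tournament $T$ the option $d$ is a Condorcet loser. So $W(T)\ne A$,
which means that $N(T)=W(T)$ is non-empty and omits $d$. Every member of $R$
covers every member of $D$. By Lemma~\ref{st:cover} and rotational symmetry,
$N(T)\supseteq R$. For odd $n$, Lemma~\ref{st:arc}(b) now gives
$N(M)\ne\emptyset$. This set omits $d$, being contained in $N(T)$, and by
symmetry it omits $d'$. So $N(M)=R$ for both parities.

Take a certificate $H\subseteq M$, say of $w\in R$. All arcs of $M$ have their
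tails in $N(M)$. By Lemma~\ref{st:tail}, $H$ is therefore a $k$-star with
centre $w$, where $1\le k\le(m-1)/2+|D|\le(n+1)/2$. By symmetry, every $k$-star
is a certificate of its centre. Hence
\begin{equation}\label{eq:star}
x\in N(K),\qquad\text{whenever $x$ beats at least $k$ options in the graph $K$.}
\end{equation}

\emph{Step 2: the other certificates.} Let $K$ be a certificate of $w$ that is
not a $k$-star. We claim that every option other than $w$ is entered by at
least $n-k$ arcs of $K$.

Being minimal, different certificates are incomparable. So $K$ neither contains
a $k$-star nor is contained in one. It follows that $w$ is the tail of fewer
than $k$ arcs of $K$, and that the set $X$ of the other tails is non-empty.
Every $z\in X$ is entered by at least $n-k$ arcs of $K$. Otherwise we could add
arcs until $z$ beats $k$ options, and \eqref{eq:star} would contradict
Lemma~\ref{st:tail}. All these entering arcs come from $X\cup\{w\}$. Writing
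$r=|X|$, we get
\[
r(n-k)\;\le\;\tfrac12r(r-1)+\min(r,k-1).
\]
Bounding the last term by $r$ gives $r\ge2(n-k)-1\ge n-2\ge k$, where we have
used that $n\ge4$ and that $k$ is an integer with $k\le(n+1)/2$. So the last
term is in fact smaller than $r$, and the same computation gives
$r\ge2(n-k)\ge n-1$. Thus $X=A\setminus\{w\}$, which proves the claim.

\smallskip
\emph{Step 3: the winner.} Let $v$ be generic, with a non-regular majority
tournament. Some option beats at least $k$ others, so $N(H_{1/2})\ne\emptyset$
by \eqref{eq:star}. Hence $W(v)=N(H_t)=\{w\}$ for some level $H_t$ and some
$w$. This level contains a certificate $K$ of $w$.

If $K$ is a $k$-star, then $\sigma^k_w>t$, while \eqref{eq:star} gives
$\sigma^k_x\le t$ for $x\ne w$. If it is not, Step~2 shows that no option other
than $w$ beats $k$ others in the majority tournament. Then $w$ does, and
$\sigma^k_w>\frac12>\sigma^k_x$ for $x\ne w$. In both cases $W_k(v)=\{w\}$.
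\end{proof}

\paragraph{5.2 Giving up decisiveness.}
One can try instead to keep the Smith criterion, as comprehensive prominence
does \cite[Prop.~6.7]{cms}, and to restore monotonicity by accepting more ties.
The rule is then unable to resolve even the simplest cycle.

\begin{theorem}\label{st:smith}
Let $n\ge4$, and let a max--min rule be neutral and monotonic and satisfy the
Smith criterion. If three options form a majority cycle and each of them beats
all the remaining options, then all three are winners.
\end{theorem}

\begin{proof}
Let $v$ be the matrix, $C$ the set of those three options, and $M$ the majority
graph. The Smith criterion and neutrality give $W(M)=C\ne A$. If
$N(M)=\emptyset$, then $P(M)=C$, and $W(v)=C$ by Lemma~\ref{st:levels}.

Otherwise $N(M)=C$, and $W(v)=N(H_t)$ for some level $H_t$. Take
$H\subseteq H_t$ minimal with $N(H)\ne\emptyset$, so that
$N(H)\subseteq W(v)\subseteq C$. Let $a\in N(H)$, and write the cycle as
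$ab,bc,ca$. By \eqref{eq:source}, $c$ is not a source of $H$, so $bc\in H$.
Since $b\in N(M)\subseteq P(H\setminus\{bc\})$, Lemma~\ref{st:arc}(a) gives
$b\in N(H)$. The same argument, starting from $b$, gives $c\in N(H)$.
\end{proof}

\section{Successive rounds}

\paragraph{6.1 Refined comprehensive prominence.}
Let $s_{xy}$ be the maximum, over all paths from $x$ to $y$, of the smallest
entry along the path. The \textbf{Schulze winners}, called transitivity winners
in \cite{cms}, are the options $x$ with $s_{xy}\ge s_{yx}$ for all $y\ne x$.
At least one always exists \cite{schulze}.

According to \cite[Cor.~6.5, Prop.~6.6]{cms}, the comprehensive prominence
winners are the minimizers of
\begin{equation}\label{eq:cp}
g_x=\max_{\emptyset\ne X\subseteq A\setminus\{x\}}\;\min_{a\in X,\;b\notin X}v_{ab}.
\end{equation}
In the complete case, $1-g_x\ge\theta$ means that every such set $X$ is entered
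by an arc of value at least $\theta$. This is the same as saying that $x$
reaches every option along such arcs. So $1-g_x$ is equal to
$\rho_x=\min_{y\ne x}s_{xy}$.

The \textbf{refined} method restricts the matrix to the winners and starts
again, until a single option is left or no further one is discarded.

\begin{proposition}\label{st:inclusion}
For every complete matrix, all Schulze winners are winners of the refined
method. For a generic one, this method is left with a single option, the
Schulze winner, after at most $n-2$ rounds.
\end{proposition}

\begin{proof}
Put $\theta=\max_x\rho_x$ and $G=\{xy\mid v_{xy}\ge\theta\}$. The set $C$ of
winners of the first round consists of the options that reach all the others in
$G$. No arc of $G$ enters $C$ from outside. For $x\in C$ and $y\notin C$ we have
therefore $s_{xy}\ge\theta>s_{yx}$. For $x,y\in C$, a strongest path from $x$ to
$y$ lies in $G$, so it stays within $C$. It follows that $v$ and its restriction
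to $C$ have the same Schulze winners. The first statement follows by induction.

Let $v$ be generic. Then $\theta=v_{ab}$ for a unique ordered pair $ab$. If $b$
belonged to $C$, it would reach every option in $G$ by paths that do not return
to $b$, and we would get $\rho_b>\theta$. So $C\ne A$. Besides,
$\theta>\frac12$, because in a tournament some option reaches all the others.
So $G$ has no opposite arcs, and the strongly connected set $C$ cannot have
exactly two elements. Thus every round discards an option, and every round
starts with at least three. This allows at most $n-2$ rounds.
\end{proof}

\paragraph{6.2 The number of rounds cannot be reduced.}
We allow a much wider class of procedures. A \textbf{max--min round} is given by
a non-empty set $B\subseteq A$ and by max--min functions $f_x$ $(x\in B)$ of the
whole matrix. Its outcome is the set of minimizers. In a \textbf{procedure of
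$r$ rounds}, the set and the functions of each round may depend in any way on the
preceding outcomes, and the result is any function of the $r$ outcomes. In
particular, one may use a different choice doctrine in every round and keep
consulting the comparisons with discarded options.

\begin{theorem}\label{st:rounds}
Let $n\ge3$. If a procedure of $r$ max--min rounds finds the Schulze winner of
every generic complete matrix, then $r\ge n-2$.
\end{theorem}

\begin{proof}
Label the options $1,\dots,n$. Take a generic $v$ with entries in $(0,1)$ whose
largest entries are, in decreasing order, those of the arcs
\[
(1,2);\quad(2,3),(3,1);\quad(3,4),(4,1);\quad\dots;\quad(n-1,n),(n,1).
\]
For $j\ge2$, the weakest arc of the path $1,2,\dots,j$ is $(j-1,j)$, and it is
stronger than every arc that leaves $j$. So $s_{1j}>s_{j1}$, and $1$ is the
Schulze winner of $v$.

For $3\le j\le n$, let $v^j$ be obtained from $v$ by exchanging the values of
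$(j-1,j)$ and $(j,1)$, and accordingly those of their opposites. In $v^j$ the
arc $(j,1)$ is stronger than every arc that enters $j$. So $s_{j1}>s_{1j}$, and
$1$ is not the Schulze winner of $v^j$. Let $E_j$ be the set of the four values
involved in this exchange. The $n-2$ sets $E_j$ are pairwise disjoint.

Run the procedure on $v$, and let $\mu_i$ be the minimum score in round $i$. Each
$\mu_i$ is $0$ or an entry of $v$. If $r<n-2$, some $E_j$ contains no $\mu_i$.
The exchanged values are consecutive among the entries of $v$. So each entry of
$v^j$ is below, equal to or above $\mu_i$ just as the same entry of $v$ is. The
same then holds for the value of any max--min function. By induction on $i$,
round $i$ uses the same functions and has the same outcome for $v^j$ as for $v$.
The procedure gives the same result for both matrices, which is a contradiction.
\end{proof}

\section{Recapitulation and concluding remarks}

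A choice doctrine can be arbitrarily complicated, but the rule that it produces
always minimizes a max--min score. For complete votes, we have seen that
neutrality, monotonicity, decisiveness and the Condorcet principle then leave
only the rule of the supremacy doctrine. So, among neutral choice doctrines with
four or more options, the Smith criterion of comprehensive prominence can be had
only by giving up monotonicity or decisiveness. The refined method recovers the
Schulze winner on generic matrices, and its worst-case number of rounds is the
least possible.

Our results do not cover rules that maximize a difference of two degrees of
belief, such as the symmetric prominence and goodness methods
\cite[\S6.3, \S7]{cms}. Nor do they cover initial beliefs taken from other
features of the ballots, such as the plurality fractions of \cite[\S5.2]{cms}.

We leave two questions open. The first is to classify the neutral, monotonic and
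decisive max--min rules without assuming either Condorcet condition. The rules
$W_k$ with $(n+1)/2<k<n-1$ are further examples. The second is whether, for every
$n$, some neutral and decisive max--min rule satisfies the Smith criterion. The
appendix gives one for $n=4$.

\appendix
\section{Appendix: The hypotheses of Theorem~\ref{st:main}}

For each hypothesis we give a rule other than minimax that satisfies the
remaining ones. We do not claim that these rules come from choice doctrines.

\medskip\noindent
\emph{Max--min form.} Schulze's method is neutral, monotonic and decisive, and it
satisfies the Smith criterion \cite{schulze}. So it differs from minimax for
$n\ge4$.

\medskip\noindent
\emph{Condorcet principle.} Take $W_k$ with $k<n-1$.

\medskip\noindent
\emph{Decisiveness.} Choose the whole minimal majority-dominant set, which is
$\{x\mid\rho_x\ge\frac12\}$. Raising $x$ cannot decrease $\rho_x$, so this rule
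is monotonic. To write it as a max--min rule, put
$h=\max_{a\ne b}\min(v_{ab},v_{ba})$ and $f_x=\max(g_x,h)$, with $g_x$ as in
\eqref{eq:cp}. Every entry that is at least $\frac12$ is at least $1-h$. Hence
$f_x=h\le\frac12$ on that set, while $f_x>\frac12$ outside it.

\medskip
For the last two examples, assign to each tournament $T$ a non-empty subset
$S(T)$ of its minimal majority-dominant set. Define
$f_x(v)=\max_H\min_{ab\in H}v_{ab}$, where $H$ ranges over the graphs such that
$x\notin S(T)$ for all tournaments $T\supseteq H$. For a graph $K$, one has
$f_x(K)=1$ when $K$ contains such an $H$, and $f_x(K)\ge\frac12$ when $K$ and such
an $H$ lie in a common tournament, and only then. Thus
\[
N(K)=\bigcap_{T\supseteq K}S(T),\qquad P(K)=\bigcup_{T\supseteq K}S(T).
\]
The winners lie in $P(H_{1/2})$, so the Smith criterion holds.

\medskip\noindent
\emph{Neutrality.} Fix an order on $A$, and let $S(T)$ consist of the first
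member of the minimal majority-dominant set. Since the sets $S(T)$ are
singletons, $W(v)=P(H_{1/2})$, and the rule is decisive. If we raise the option
chosen in a tournament, it stays in the minimal majority-dominant set and this
set cannot grow. So that option is still chosen, which gives monotonicity.

\medskip\noindent
\emph{Monotonicity, for $n=4$.} In a strongly connected tournament exactly two
options have two victories. Let $S(T)$ consist of the one that beats the other.
In any other tournament, let $S(T)$ be the whole minimal majority-dominant set.
This rule is neutral. The set $S(T)$ is a singleton unless $T$ consists of a
cycle $ab,bc,ca$ and a Condorcet loser $d$. In that case
$N(T\setminus\{ab\})=N(T\setminus\{ad\})=\{b\}$, and by rotation the removal of
any single arc leaves a singleton. So the rule is decisive by
Lemma~\ref{st:levels}.

\end{document}
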